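\documentclass[12pt,a4paper]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bY}{\mathbf Y}
\newcommand{\avg}{\operatorname*{avg}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Minimax rates for large covariance matrices]{Minimax estimation of variance-covariance matrices of high-dimensional time series driven by common shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

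\begin{abstract}
When all coordinates of a vector time series are filters of one sequence of shocks, a fixed $\ell_1$-bounded projection can be analyzed in any dimension $d$, even under long memory. Projections selected from the data require an estimate of the whole variance-covariance matrix in the maximum norm. We determine the minimax rate of this problem, up to logarithms of the sample size $n$, for Gaussian linear processes of every dimension, with any number of shocks and any degree of long memory. For one shock, memory parameter $\delta<1/4$ and moderate dimension, the exact order is $(\log d)^{\delta}/\sqrt n$. In high dimension the sample covariance matrix loses a power of $n$, and it can be inconsistent where consistent estimation is possible. Clipping the periodogram is optimal, with one exception. For a single shock there is a long range of dimensions over which the minimax rate does not depend on $d$, and it is attained by local geometric means of the periodogram. We also show that, as $d\to\infty$, the minimax risk is at most of order $n^{-1/2}$ if the envelope of the filters is summable, and otherwise equals the risk of ignoring the data.

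Keywords: Dynamic factor model, Long memory, Minimax rate, Periodogram, Portfolio analysis, Principal component analysis, Time series.
\end{abstract}

\maketitle

\section{Introduction}

Portfolio selection, principal component analysis and linear prediction all start from the variance-covariance matrix of a vector time series, whose dimension $d$ is often far larger than its length $n$. The usual regularized estimators are built on the sample covariance matrix and inherit its largest entrywise error. For independent Gaussian vectors this error is of order $\sqrt{\log d/n}$, see Bickel and Levina (2008). Chen et al.\ (2013) and Shu and Nan (2019) obtained upper bounds for dependent data, which deteriorate as the memory gets longer. Zhai et al.\ (2026) proved a Gaussian approximation for the largest error under long memory, when $\log d$ is at most a small power of $n$.

A different picture emerges from Steland and von Sachs (2017). In their model all coordinates are filters of the same shocks, and long memory is allowed. They approximate $\ell_1$-bounded bilinear forms of the sample covariance matrix by Brownian motions, and the dimension plays no role. The approach has been extended to many forms, change-points, factor models and nonlinear series by Steland and von Sachs (2018), Steland (2020), Bours and Steland (2021) and Mies and Steland (2022). Steland (2023) treats the maximum of a restricted number of forms.

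In those results the weighting vectors are fixed or come from a learning sample. The sparse portfolios and principal components which motivate the theory are, however, computed from the series under study. One therefore wants to know whether the freedom from the dimension extends to all $\ell_1$-bounded projections at once. If it does not, one wants to know what the dimension costs and whether the sample covariance matrix is the right estimator. To the best of our knowledge, no minimax bounds addressing these questions are available.

The present paper answers them for Gaussian series with any number $q$ of shocks. If the variance due to lags beyond $k$ is at most $k^{-2s}$, $0<s<1/2$, then the place of $\log d$ is taken by
\[
 (\log d)^{1-2s}\min(q,\log d)^{2s}.
\]
Up to logarithms of $n$, consistent estimation is possible exactly when this quantity is smaller than $n$. The sample covariance matrix fails already when it reaches $n^{2s}$. For $q=1$ and $s>1/4$, the setting of Steland and von Sachs (2017), the minimax rate passes through four regimes, in one of which it is constant in $d$.

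Our estimators adapt two known devices. The first is truncation, familiar from mean estimation under heavy tails, e.g.\ Catoni (2012). The second is the geometric mean of pooled periodogram ordinates, by which Hannan and Nicholls (1977), following Davis and Jones (1968), estimated an innovation variance. Here it serves to remove the selection effect of a maximum over many coordinates. Our summability dichotomy has a counterpart in optimal recovery from independent Gaussian measurements, see Hinrichs et al.\ (2021, 2023).

Section~\ref{Proj} relates data-dependent projections to the maximum norm. Section~\ref{Model} gives the model and two preparatory lemmas. The main results are in Section~\ref{Main} and their statistical consequences in Section~\ref{Appl}. All proofs are collected in an appendix.

\section{Projections selected from the data}\label{Proj}

We observe $\bY_t=(Y_t^{(1)},\dots,Y_t^{(d)})'$, $t=1,\dots,n$, from a stationary series with mean zero and variance-covariance matrix $\Sigma$. The sample covariance matrix is $\widehat\Sigma=n^{-1}\sum_{t\le n}\bY_t\bY_t'$. For any estimator $\widetilde\Sigma$,
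\begin{equation}\label{dual}
 \sup_{\|\bv\|_{\ell_1},\|\bw\|_{\ell_1}\le1}|\bv'(\widetilde\Sigma-\Sigma)\bw|
 =\max_{\nu,\mu}|\widetilde\Sigma_{\nu\mu}-\Sigma_{\nu\mu}|=:\|\widetilde\Sigma-\Sigma\|_{\max}.
\end{equation}
Thus the maximum norm is the relevant loss when $\ell_1$-bounded weights may depend on the sample in an arbitrary way.

Every estimator $V$ of the variance of a univariate series induces a matrix estimator by polarization,
\begin{equation}\label{polar}
 \widetilde\Sigma_{\nu\mu}=V\bigl((Y^{(\nu)}+Y^{(\mu)})/2\bigr)-V\bigl((Y^{(\nu)}-Y^{(\mu)})/2\bigr).
\end{equation}
The sample variance induces $\widehat\Sigma$. Our optimal estimators also have this form. The lower bounds apply to all measurable functions of the data.

\section{A framework for time series with common shocks}\label{Model}

\subsection{Model and assumptions}

Let $\epsilon_t$, $t\in\mathbb Z$, be independent standard normal vectors in $\R^q$, and let
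\begin{equation}\label{model}
 Y_t^{(\nu)}=(c^{(\nu)}*\epsilon)_t=\sum_{j\in\mathbb Z}c_j^{(\nu)\prime}\epsilon_{t-j},\qquad \nu=1,\dots,d,
\end{equation}
with unknown $c_j^{(\nu)}\in\R^q$. For small $q$ this is the common component of a dynamic factor model, see Forni and Lippi (2001). For $q=d$ it is a general Gaussian linear process. We write $|\cdot|$ for Euclidean and $\ell_2$-norms, so that $c*\epsilon$ has variance $|c|^2$. Fix $0<s<1/2$.

\medskip\noindent\textbf{Assumption (T).} $\sum_{|j|\ge k}|c_j^{(\nu)}|^2\le(k\vee1)^{-2s}$ for all $k\ge0$ and all $\nu$.

\medskip
Up to scale, fractionally integrated noise with memory parameter $1/2-s$ satisfies (T). We also consider a stronger, pointwise condition, in which $\kappa_s>0$ is fixed so small that (T) follows.

\medskip\noindent\textbf{Assumption (A).} $c_j^{(\nu)}=0$ for $j<0$, and $|c_j^{(\nu)}|^2\le\kappa_s(j\vee1)^{-1-2s}$ for $j\ge0$ and all $\nu$.

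\medskip
For $q=1$ and $s=1/4+\theta/2$ this is, up to scale, Assumption (A) of Steland and von Sachs (2017). Throughout, $d\ge3$ and
\begin{equation}\label{rho}
 L=\log d,\qquad \ell=\log n,\qquad q_*=\min(q,L),\qquad \rho=\Bigl(\frac{q_*}{L}\Bigr)^{s}\sqrt{\frac Ln}.
\end{equation}
Note that $q_*/n\le\rho^2\le L/n$. Constants $C$ depend only on $s$, and $n$ is assumed to exceed such a constant.

\subsection{Some preparatory estimates}

Let $n$ be a power of two. Put $w_t=\sqrt2\sin(\pi t/n)$ for $1\le t\le n$ and $w_t=0$ otherwise. The tapered Fourier transform of a series $X$ is
\[
 (JX)_l=n^{-1/2}\sum_{t}w_tX_te^{-\ii t\lambda_l},\qquad \lambda_l=\pi(2l-1)/n,\quad l=1,\dots,n/2.
\]
We write $\avg$ for an arithmetic mean. On $\mathbb C^{n/2}$ we use $\ip xy=\avg_l\overline{x_l}\,y_l$, its norm $\|\cdot\|$, and the maximum norm $\|\cdot\|_\infty$. Vectors are multiplied coordinatewise. For real series,
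\begin{equation}\label{pars}
 \Rea\ip{JX}{JU}=n^{-1}\sum_tw_t^2X_tU_t,\qquad n^{-1}\sum_tw_t^2=1.
\end{equation}

Let $\cF$ be the set of the at most $2d^2$ filters $(c^{(\nu)}\pm c^{(\mu)})/2$. They satisfy (T). For random variables $\xi=\xi(c)$, $c\in\cF$, and a number $a$, we write $\xi\lessapprox a$ if
\[
 \bigl\|\max_{c\in\cF}|\xi(c)|\,\bigr\|_{L_p}\le C_p\,\ell^{C}a\qquad\text{for all }p\ge1,
\]
where $C_p$ depends only on $p$ and $s$. This relation respects products, and sums of $O(\ell^2)$ terms.

For $K=1,2,4,\dots$ let $c^K$ be the restriction of $c$ to the lags $K\le|j|<2K$, with lag $0$ included in $c^1$. Then $|c^K|\le K^{-s}$ and $\sum_j|c_j^K|\le2K^{1/2-s}$. Put
\[
 x=J(c*\epsilon),\qquad x^K=J(c^K*\epsilon),\qquad x^{\ge K}=x^K+x^{2K}+x^{4K}+\cdots.
\]
The first lemma shows that the remote lags are harmless outside a small set of frequencies.

\begin{lemma}\label{L1}
Assume (T). Let $M\le\rho^{-2}$ be a power of two, and let $\Lambda$ be the least power of two with $\Lambda\ge L/q_*$. For each $c\in\cF$ there is a nonrandom set $S$ of at most $n/M$ frequencies with the following property. Put $x^\circ=x^{\ge M\Lambda}1_S$ and $z^{K}=x^{\ge K}-x^\circ$. Then, for all powers of two $K\le M\Lambda$:
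\begin{itemize}
\item[(a)] $\|x^K\|\lessapprox K^{-s}(1+\sqrt{q_*K/n})$;
\item[(b)] $\|z^{K}\|\lessapprox K^{-s}+M^{-s}$;
\item[(c)] $x^K=y^K+\check y^K$ with $\|y^K\|_\infty\le2\ell K^{1/2-s}$ and $\|\check y^K\|\lessapprox K^{1/2-s}\rho$;
\item[(d)] $\ip y{z^{K}}\lessapprox K^{-s}\sqrt{L/n}$ for nonrandom $y=y(c)$ with $\|y\|_\infty\le1$.
\end{itemize}
\end{lemma}

The set $S$ is unknown, but clipping limits its influence. For $\tau>0$ let $\chi(x)_l=x_l\min(1,\tau/|x_l|)$.

\begin{lemma}\label{L2}
Let $x=h+z+x^\circ$, where $\|h\|_\infty\le\tau/2$ and $x^\circ$ has at most $n/M$ nonzero entries. Then $z^\chi=\chi(x)-h$ satisfies
\[
 \|z^\chi\|^2+\tau\avg_l|z^\chi_l-z_l|\le C(\|z\|^2+\tau^2/M).
\]
\end{lemma}

\section{Minimax asymptotics}\label{Main}

Define
\[
 \cR=\inf_{\widetilde\Sigma}\sup E\|\widetilde\Sigma-\Sigma\|_{\max},\qquad
 \cR^0=\sup E\|\widehat\Sigma-\Sigma\|_{\max},
\]
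where the suprema run over all models (\ref{model}) satisfying (T), for given $n,d,q,s$. We call
\begin{equation}\label{exc}
 q=1,\qquad s>1/4,\qquad n^{1/(2s+1)}\le L\le n
\end{equation}
the \emph{exceptional range}, and put
\[
 r_n=\begin{cases}\max\{n^{-2s/(2s+1)},\,(L/n^2)^s\}&\text{in the exceptional range},\\
 \min\{1,\rho\}^{\min(1,4s)}&\text{otherwise}.\end{cases}
\]
Our main result is that $r_n$ is the minimax rate.

\begin{theorem}\label{T1}
For all $0<s<1/2$, $d\ge3$ and $q\ge1$,
\[
 \ell^{-C}r_n\le\cR\le\ell^{C}r_n .
\]
If $\rho\ge\ell^6$, then $\cR\ge1/C$. For $q=1$ the lower bounds also hold over the smaller class (A), except possibly when $s>1/4$ and $n^{1/2}<L<n^{4s/(2s+1)}$.
\end{theorem}

The origin of $\rho$ is as follows. The lags of order $K$ have size $K^{-s}$ and about $qK$ free coefficients. A maximum over $d$ filters therefore picks up an error $K^{-s}\sqrt{\min(qK,L)/n}$, which is largest at $K=L/q_*$. So the familiar factor $\sqrt{\log d}$ needs about $\log d$ shocks. The elbow at $s=1/4$ is the boundary of the central limit theorem for sample autocovariances, see Hosking (1996).

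For one shock and $s>1/4$ the theorem gives four regimes.
\[
\begin{array}{c|c}
 \text{range of }L=\log d& r_n\\ \hline
 L\le n^{1/(2s+1)}&L^{1/2-s}n^{-1/2}\\
 n^{1/(2s+1)}\le L\le n^{4s/(2s+1)}&n^{-2s/(2s+1)}\\
 n^{4s/(2s+1)}\le L\le n&L^sn^{-2s}\\
 n\le L\le n^{1/(1-2s)}&L^{1/2-s}n^{-1/2}
\end{array}
\]

We now describe the estimators. If $\rho>1$, the zero matrix attains the upper bound, so let $\rho\le1$. Discarding at most half of the sample changes $r_n$ by a bounded factor, so let $n$ be a power of two. Given a power of two $M$, we clip at $\tau=\ell^2M^{1/2-s}$.

Outside the exceptional range let $M$ be the largest power of two not exceeding $\rho^{-2}$, and average the clipped periodogram:
\[
 V_1(X)=\avg_l\min\{|(JX)_l|^2,\tau^2\}.
\]

In the exceptional range let $M$ be the largest power of two not exceeding $\min\{n^{1/(2s+1)},n/\sqrt L\}$, and let $k$ be the power of two in $[\ell^2,2\ell^2)$. Split the frequencies into $M$ consecutive \emph{bands} of equal size. Split each band into runs of $2k$ consecutive frequencies, and each run into two \emph{cells} according to the parity of $l$. Let $P_i$ and $P_B$ be the averages of the clipped periodogram over cell $i$ and band $B$. Fix a smooth function $g$ on $\R$, with compact support in $(0,\infty)$, which equals the logarithm on $[1/5,5]$. Let $W_i$ be the average of $|(J\epsilon)_l|^2$ over cell $i$, so that $Eg(W_i)$ is a known constant. Define
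\[
 V_2(X)=\avg_B\;P_B\exp\Bigl(\avg_{i\subset B}\,[g(P_i/P_B)-Eg(W_i)]\Bigr),
\]
where a band with $P_B=0$ contributes zero. When the $P_i$ in a band are comparable, its term is their geometric mean times a known constant.

\begin{theorem}\label{T2}
Assume (T) and $\rho\le1$. Let $\widetilde\Sigma$ be given by (\ref{polar}), with $V=V_2$ in the exceptional range and $V=V_1$ outside it. Then $E\|\widetilde\Sigma-\Sigma\|_{\max}\le\ell^Cr_n$.
\end{theorem}

Both estimators need $d$ fast Fourier transforms and $O(nd^2)$ further operations. The reason for the geometric mean is that, with one shock, each periodogram is roughly a spectral density times the periodogram of the shocks. Among many coordinates, some have spectral densities whose ripples happen to follow that common factor, and their sample variances are too large. A logarithm turns the product into a sum, so this alignment has no first-order effect.

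The next result shows when the sample covariance matrix is adequate. It involves no logarithmic losses, and so it is also informative when $d$ is a power of $n$.

\begin{theorem}\label{T3}
(i) For $s>1/4$ there is $\gamma=\gamma(s)>0$ such that $L\le n^\gamma$ implies
\[
 \rho/C\le\cR\le\cR^0\le C\rho .
\]
(ii) For $0<s<1/2$ and $L\ge16$ we have $\cR^0\ge(\rho+n^{1-2s}\rho^2)/C$.

For $q=1$ both statements also hold over the class (A).
\end{theorem}

Theorems~\ref{T1} and \ref{T3} give the following for the original model.

\begin{corollary}
Let $q=1$ and assume (A) with $s=1/4+\theta/2$, $0<\theta<1/2$. If $d$ is at most a power of $n$, the minimax risk has the exact order $(\log d)^{1/4-\theta/2}/\sqrt n$. If $\log d\asymp n^a$, a uniformly consistent estimator exists for $a<2/(1-2\theta)$, and none exists for $a>2/(1-2\theta)$. The sample covariance matrix is not uniformly consistent for $a\ge2/(1-2\theta)-1$.
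\end{corollary}

It remains to say when the dimension can be left entirely free. Here normality is not needed. Let $q=1$, and let the shocks be i.i.d.\ with a given law having mean zero, variance one and fourth moment $\mu_4<\infty$. For a nonnegative square summable sequence $(a_j)_{j\ge0}$, let $\cR_{n,d}(a)$ be the minimax risk over all causal filters with $|c_j^{(\nu)}|\le a_j$.

\begin{theorem}\label{T4}
If $\sum_ja_j<\infty$, then $\sup_d\cR_{n,d}(a)\le(\sum_ja_j)^2\sqrt{\mu_4/n}$. If $\sum_ja_j=\infty$, then for every $n\ge1$
\[
 \lim_{d\to\infty}\cR_{n,d}(a)=\sum_ja_j^2,
\]
which is the maximal risk of the estimator $\widetilde\Sigma=0$.
\end{theorem}

\begin{remark}
Over the class (A) we do not determine the rate in the window excluded in Theorem~\ref{T1}, although the upper bounds hold there. For $q\ge2$, $s>1/4$ and $L<n$, our lower bound uses two-sided filters. The estimators depend on $s$, $q_*$ and the normalization in (T), and we do not study adaptation.
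\end{remark}

\section{Applications}\label{Appl}

Let $\widetilde\Sigma$ be as in Theorem~\ref{T2}. Replacing it by a nearest positive semidefinite matrix in the maximum norm at most doubles its error. None of the following statements needs a learning sample.

\subsection{Portfolio selection}

Let $\mathcal W$ be a compact set of portfolios with gross exposure $\|\bw\|_{\ell_1}\le G$, and let $\widetilde\bw$ minimize $\bw'\widetilde\Sigma\bw$ over $\mathcal W$. As in Fan et al.\ (2012), (\ref{dual}) gives
\[
 E\bigl(\widetilde\bw'\Sigma\widetilde\bw\bigr)-\min_{\bw\in\mathcal W}\bw'\Sigma\bw\le2G^2\ell^Cr_n,\qquad
 E|\widetilde\bw'(\widetilde\Sigma-\Sigma)\widetilde\bw|\le G^2\ell^Cr_n .
\]
So the selected portfolio is nearly optimal, and its estimated variance is accurate.

\subsection{Sparse principal components and the LASSO}

The same bounds hold for the variance explained by the first $\ell_1$-constrained principal component of Jolliffe et al.\ (2003), computed from $\widetilde\Sigma$. They also apply to the LASSO, because the prediction error of a coefficient vector $\beta$ is the quadratic form of $\Sigma$ at $(1,-\beta')'$. For a bounded number of shocks and bounded $\|\beta\|_{\ell_1}$, this yields persistence in the sense of Greenshtein and Ritov (2004) whenever $\log d\le n^a$ with $a<1/(1-2s)$.

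\appendix
\section{Proofs}

We use five standard facts. Below, $G$ is a standard Gaussian vector and $\widetilde G$ an independent copy.

\begin{itemize}
\item[(F1)] If $F$ is $\sigma$-Lipschitz, then $P(|F(G)-EF(G)|>t)\le2e^{-t^2/(2\sigma^2)}$. Hence the largest of $m$ such deviations has $L_p$-norm at most $C_p\sigma\sqrt{\log2m}$. For the norm of a Gaussian vector, $\sigma$ is the largest standard deviation of a unit projection. By Bernstein's inequality, the supremum of a trigonometric polynomial of degree $m$ is at most twice its maximum on a grid of $O(m)$ points, so the bound also covers such suprema.
\item[(F2)] Let $Z$ be a centered Gaussian $m_1\times m_2$ matrix with $E|Zu|^2\le\sigma^2$ and $E|Z'v|^2\le\sigma^2$ for all unit vectors $u,v$. Then $P(\|Z\|_\op>t)\le(m_1+m_2)e^{-t^2/(2\sigma^2)}$ (Tropp, 2012, Theorem 1.5).
\item[(F3)] For a bilinear map $b$ into a normed space, $\|b(G,G)-Eb(G,G)\|_{L_p}\le2\|b(G,\widetilde G)\|_{L_p}$, cf.\ Arcones and Gin\'e (1993). This follows from Jensen's inequality, because $b(G,G)-b(\widetilde G,\widetilde G)$ has the law of $b(G,\widetilde G)+b(\widetilde G,G)$.
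\item[(F4)] If $A_1,\dots,A_m$ have Frobenius norms at most $\alpha$ and operator norms at most $\beta$, then $\max_i|G'A_iG-\operatorname{tr}A_i|$ has $L_2$-norm at most $C(\alpha\sqrt{\log2m}+\beta\log2m)$. This follows from the Hanson--Wright inequality (Rudelson and Vershynin, 2013).
\item[(F5)] Suppose that $H\ge3$ parameters have mutual distances at least $\Delta$ and mutual Kullback--Leibler divergences at most $(\log H)/20$. Then the minimax risk is at least $\Delta/C$ (Tsybakov, 2009, Theorem 2.5).
\end{itemize}

Integrals over frequencies are taken with respect to $d\lambda/2\pi$ on the circle, and $\hat b(\lambda)=\sum_jb_je^{-\ii j\lambda}$. Put
\[
 D_l(\lambda)=n^{-1/2}\sum_tw_te^{\ii t(\lambda-\lambda_l)},\qquad \Pi_l(\lambda)=n(1+n|\lambda-\lambda_l|)^{-2},
\]
with distances taken modulo $2\pi$. The second differences of $w$ have $\ell_1$-norm $O(1/n)$. Summing by parts twice gives the first of the bounds
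\begin{equation}\label{kernel}
 \sqrt n|D_l|+|D_l|^2\le C\Pi_l,\qquad \sum_l\Pi_l\le Cn,\qquad \int\Pi_l\le C .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{L1}]
Since $\rho\le1$, we have $L\le n^{1/(1-2s)}$. Hence $M\Lambda$ is at most a power of $n$. We use repeatedly that $\Lambda^{-s}\sqrt{L/n}\le\rho\le M^{-1/2}$ and $q_*\Lambda\le2L$.

For a filter $b$ and nonrandom $y$, the Cauchy--Schwarz inequality and (\ref{kernel}) give
\begin{equation}\label{var}
 E|\ip y{J(b*\epsilon)}|^2=\frac4{n^2}\int\Bigl|\sum_l\overline{y_l}D_l\Bigr|^2|\hat b|^2\le\frac Cn\sum_l|y_l|^2m_l(b),
\end{equation}
where $m_l(b)=n^{-1}\int\Pi_l|\hat b|^2$ and $\sum_lm_l(b)\le C|b|^2$. Let $S$ consist of the $\lceil n/(2M)\rceil$ indices with the largest $m_l(b)$, for the filter $b$ of $x^{\ge M\Lambda}$.

(d) We have $\ip y{z^K}=\ip y{x^{\ge K}-x^{\ge M\Lambda}}+\ip{y1_{S^c}}{x^{\ge M\Lambda}}$. By (\ref{var}) both terms have variance at most $CK^{-2s}/n$. Apply (F1).

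(a) Suppose $q<L$. Let $T_K$ be the matrix $(\epsilon_{t-j,i})$ with rows $t\le n$ and columns $(j,i)$, where $j$ runs over the lags of $c^K$ and $i\le q$. Each row and each column is a standard Gaussian vector. Hence (F2) gives
\begin{equation}\label{TK}
 \|T_K\|_\op\lessapprox\sqrt n+\sqrt{qK},
\end{equation}
and $\|x^K\|\le\sqrt{2/n}\,\|T_K\|_\op K^{-s}$ proves the claim. If $q\ge L$, use (F1) instead: $\|x^K\|$ has mean at most $K^{-s}$ and Lipschitz constant at most $CK^{1/2-s}/\sqrt n$.

(b) For $K\le K'<M\Lambda$, part (a) gives
\[
 \|x^{K'}\|\lessapprox K^{-s}+(M\Lambda)^{-s}\sqrt{ML/n}\le K^{-s}+M^{-s}.
\]
Outside $S$ we have $m_l(b)\le C(M\Lambda)^{-2s}M/n$. So (\ref{var}) and (F1) yield
\[
 \|x^{\ge M\Lambda}1_{S^c}\|\lessapprox(M\Lambda)^{-s}(1+\sqrt{ML/n})\le2M^{-s}.
\]

(c) For $\vartheta\in\R^q$ with $|\vartheta|\le2$, let $\delta_j(\vartheta)$ be the $\|\cdot\|$-distance of $J(\vartheta'\epsilon_{\cdot-j})$ from $\{y:\|y\|_\infty\le\ell\}$. The entries of this vector are Gaussian with variance at most $4$. Hence the mean and the Lipschitz constant of $\delta_j(\vartheta)$ are at most $C/\sqrt n$.

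For each $j$ there are at most $2d^2$ unit vectors $c_j/|c_j|$. Also, $\delta_j$ is convex, and the unit ball lies in the convex hull of at most $5^q$ points of norm $2$. Applying (F1) to the smaller of these two collections gives
\[
 \max_{|j|<2K,\ c_j\ne0}\delta_j(c_j/|c_j|)\lessapprox\sqrt{q_*/n}\le\rho .
\]
Multiply the resulting decompositions by $|c_j|$ and sum over the lags of $c^K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L2}]
Suppose $x^\circ_l=0$. Clipping is $1$-Lipschitz and fixes $h_l$, so $|z_l^\chi|\le|z_l|$. Moreover $z_l^\chi=z_l$ if $|z_l|\le\tau/2$. Hence $\tau|z_l^\chi-z_l|\le4|z_l|^2$. At the other indices $|z_l^\chi|\le2\tau$ and $\tau|z_l^\chi-z_l|\le3\tau^2+|z_l|^2$. Now average over $l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
The upper bound follows from Theorem~\ref{T2}. The risk $\cR$ is nondecreasing in $d$ and $q$, so for the lower bounds we may assume $\rho\le n$ and $q\le\lceil L\rceil$. Then $L$ is at most a power of $n$. The number $p=\max(q-1,1)$ satisfies $p\le L$ and $p\asymp q_*$. Let $\kappa>0$ be a small constant depending only on $s$.

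\emph{Step 1: many tests.} Fix $c^{(1)}$. For $\nu\ge2$ draw i.i.d.\ pairs $(\vartheta_\nu,c^{(\nu)})$, independently of the shocks, where $\vartheta_\nu$ is a fair binary label. Suppose that $\Sigma_{1\nu}$ is a function of the label, with two values at distance $2\Delta$. Let $P_0,P_1$ be the laws of $(Y_t^{(\nu)})_{t\le n}$ given the shocks and the label, and put $O=\int\min(dP_0,dP_1)$.

Reveal all shocks to the statistician. The $d-1$ testing problems are then independent, and each has Bayes error $O/2$.  An estimator with error less than $\Delta$ identifies all labels. Therefore the minimax risk is at least
\begin{equation}\label{tests}
 \Delta\,E[1-(1-O/2)^{d-1}].
\end{equation}

\emph{Step 2: remote lags imitate recent ones.} We claim that for every integer $M$ with $n/L\le M\le n$,
\begin{equation}\label{LB1}
 \cR\ge M^{-2s}\delta/C,\qquad \delta=\min(1,\ell^{-6}\sqrt M\rho),
\end{equation}
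even over the class (A).

Put $K=M\lceil\ell^4L/p\rceil$, so that $pK\ge\ell^4ML\ge\ell^4n$. Let $I=\{1-2M,\dots,n\}$. Call the shocks $2,\dots,q$ auxiliary if $q\ge2$, and call the only shock auxiliary if $q=1$. Let $T=(\epsilon_{t-j,i})$ have rows $t\in I$ and $pK$ columns $(j,i)$, with $K<j\le2K$ and $i$ auxiliary. In both cases $T$ is independent of $e=(\epsilon_{t,1})_{t\in I}$.

Let $\widetilde T$ be an independent copy of $T$. Given $T$, (F2) applies to $T\widetilde T'$ with
\[
 \sigma^2=|I|\,\|T\|_\op^2+\sum_{t\in I}\sum_i\sup_\lambda\Bigl|\sum_{K<j\le2K}\epsilon_{t-j,i}e^{\ii j\lambda}\Bigr|^2 .
\]
By (F1) and (F2), $E\sigma^2\le C\ell npK$. So (F3) gives $E\|TT'-pK\,\mathrm{Id}\|_\op\le C\ell\sqrt{npK}\le CpK/\ell$. With probability tending to one, therefore, $TT'\succeq(pK/2)\mathrm{Id}$.

On this event regard $\beta=T'(TT')^{-1}e$ as a filter. It satisfies
\begin{equation}\label{null}
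 (\beta*\epsilon)_t=\epsilon_{t,1},\qquad t\in I.
\end{equation}
Given $T$, it is Gaussian with covariance at most $4(pK)^{-2}T'T$.

Define scalar filters $\psi=M^{-1}1_{[0,M)}$ and $\varphi=\kappa M^{-s-1/2}1_{[0,M)}$. Each entry of $\psi*\beta$ has the form $a'\beta$ with $|a|^2\le1/M$, and the entries of $Ta$ are $N(0,|a|^2)$. Two union bounds show that, with probability tending to one, $|Ta|^2\le3n\ell^2/M$ for all these $a$, and
\[
 \|\psi*\beta\|_\infty\le\ell^2\sqrt{n/M}/(pK).
\]
Since $(K/M)^s\le C\ell^2(L/q_*)^s$, the filter $u=\delta\,\psi*\beta$ then obeys
\begin{equation}\label{ubound}
 \|u\|_\infty\le C\ell^{-2}\sqrt L\,(M/K)^s/(pK).
\end{equation}

It belongs to the $2pK$-dimensional space of filters on the auxiliary shocks with lags in $(K,3K]$. In this space put
\[
 \cK=\{\zeta:\|\varphi*\zeta\|_\infty\le\kappa K^{-s}(pK)^{-1/2}\},\qquad \sigma_0=\ell^{-1}(M/K)^s(pK)^{-1/2}.
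\]
The set $\cK$ is convex and symmetric. Since $|\varphi|=\kappa M^{-s}$, a union bound shows that $N(0,\sigma_0^2\mathrm{Id})$ gives mass at least $3/4$ to $\cK/2$. Let $\pi$ be the density of this law conditioned on $\cK$. From (\ref{ubound}), $\sum_j|\varphi_j|=\kappa M^{1/2-s}$ and $ML\le pK$, we obtain
\[
 u\in\cK,\qquad D:=|u|/\sigma_0\le C\sqrt L/\ell\le\sqrt L/2 .
\]

Let $c^{(1)}$ be $\varphi$ acting on the first shock. For $\nu\ge2$ let $c^{(\nu)}$ be the sum of $\vartheta_\nu\delta\,\varphi*\psi$, acting on the first shock, and $\varphi*\zeta_\nu$. Here $\vartheta_\nu\in\{0,1\}$ and $\zeta_\nu\sim\pi$ are independent. All these filters satisfy (A) for small $\kappa$. Also $\Sigma_{1\nu}=2\Delta\vartheta_\nu$, with
\[
 2\Delta=\delta\sum_j\varphi_j(\varphi*\psi)_j\ge\delta\kappa^2M^{-2s}/2 .
\]
By (\ref{null}), the pairs $(\vartheta,\zeta)=(1,\zeta)$ and $(0,\zeta+u)$ produce the same observations. Hence, with $\zeta\sim N(0,\sigma_0^2\mathrm{Id})$ in the expectation,
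\[
 O\ge\int\min_\pm\pi(\zeta\pm u/2)\,d\zeta
 \ge e^{-D^2/8}E_\zeta\bigl[e^{-|u'\zeta|/(2\sigma_0^2)};\,\zeta\in\cK/2\bigr]
 \ge\tfrac12e^{-D^2/8-D}\ge\frac1{2d}.
\]
The third inequality uses $P_\zeta(|u'\zeta|\le2D\sigma_0^2)\ge3/4$. Now (\ref{tests}) proves (\ref{LB1}).

\emph{Step 3: a distortion common to all coordinates.} Let $N\ge1$ be an integer with $m=Np\le\min(L,n/\ell)$. If $q=1$, assume also $N^{2s+1}\le n$. We claim that
\begin{equation}\label{LB2}
 \cR\ge N^{-s}\sqrt{m/n}\,/C .
\end{equation}
For bounded $m$ this is the parametric bound for the variance of white noise, so let $m$ be large. Put $\alpha=\kappa/\sqrt n$.

Consider sign arrays $\omega=(\omega_1,\dots,\omega_N)\in(\{\pm1\}^p)^N$. By Hoeffding's inequality on a grid, a uniformly chosen array has $E\sup|\hat\omega|^2\le Cm\log2N$. So at least half of the arrays satisfy $\alpha\sup|\hat\omega|\le1/2$. A Hamming ball of radius $m/4$ has probability at most $e^{-m/8}$. We can thus select at least $e^{m/8}/2$ such arrays, any two of which differ in at least $m/4$ places. These are the hypotheses.

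We use a first coordinate, and one further coordinate for each sign array $a$. There is room for them, since $2^m+1\le d$. For $q=1$ put
\[
 U_t=\epsilon_t+\alpha\sum_{j=1}^N\omega_j\epsilon_{t-N-j},\qquad
 Y^{(1)}_t=\kappa U_t,\qquad Y_t^{(a)}=\frac{\kappa N^{-s}}{\sqrt m}\sum_{j=1}^Na_jU_{t-N-j}.
\]
For $q\ge2$ put
\[
 U_t=(\epsilon_{t,2},\dots,\epsilon_{t,q})'+\alpha\sum_{j=1}^N\omega_j\epsilon_{t+j,1},\qquad
 Y^{(1)}_t=\kappa\epsilon_{t,1},\qquad Y_t^{(a)}=\frac{\kappa N^{-s}}{\sqrt m}\sum_{j=1}^Na_j'U_{t-j}.
\]
In both cases $Y^{(a)}$ has lags $|j|\le4N$ and variance at most $3\kappa^2N^{-2s}$. For $q=1$ we also have $\alpha^2N\le\kappa^2N^{-2s}$. Thus (T) holds. If $q=1$ and $N\le\sqrt n$, then $\alpha N\le1$ and (A) holds as well.

The covariance of $Y^{(1)}$ and $Y^{(a)}$ is exactly $\kappa^2N^{-s}m^{-1/2}\alpha\sum_ja_j'\omega_j$. Maximizing over $a$ shows that any two hypotheses are separated by at least $\kappa^3N^{-s}\sqrt{m/n}/2$.

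Their divergences are at most $Cn\alpha^2m=C\kappa^2m$. For $q\ge2$, reveal the whole first shock and $U_t$ for $-N<t\le n$, and use the formula for a Gaussian shift. For $q=1$ the data are a function of at most $3n$ consecutive values of $U$. Its spectral density $f_\omega$ lies in $[1/4,9/4]$. So the divergence is bounded by a constant times the squared Frobenius distance of the covariance matrices, which is at most $3n\int(f_\omega-f_{\omega^*})^2\le Cn\alpha^2m$. For small $\kappa$, (F5) proves (\ref{LB2}).

\emph{Step 4: conclusion.} For $s\le1/4$ use (\ref{LB1}) with $M=\lceil\rho^{-2}\rceil$. For $s>1/4$ use it with $M=\lceil n/L\rceil$. Up to logarithms this gives $\min(1,\rho)$ if $L\ge n/\ell$, and it gives $(L/n^2)^s$ if $q=1$ and $L\le n$.

The remaining cases follow from (\ref{LB2}). Take $N=\lfloor L/p\rfloor$ if $q\ge2$, and $N=\lfloor\min(L,n^{1/(2s+1)})\rfloor$ if $q=1$. Finally, $\rho\ge\ell^6$ implies $L\ge n$, so that $M=1$ gives $\cR\ge1/C$.
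\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2} for $V_1$]
It suffices to show $V_1(c*\epsilon)-|c|^2\lessapprox\rho+\rho^{4s}$. Note that $M^{-2s}\asymp\rho^{4s}$ and $\tau^2/M\lessapprox M^{-2s}$.

With the notation of Lemma~\ref{L1}, put $h=\sum_{K<M}y^K$ and $z=\sum_{K<M}\check y^K+z^M$. Then
\[
 h+z=z^1=x-x^\circ,\qquad \|h\|_\infty\le\tau/2,\qquad \|z\|\lessapprox M^{-s}.
\]
Expanding both squares and using Lemma~\ref{L2}, we get
\[
 V_1-\|z^1\|^2=\|h+z^\chi\|^2-\|h+z\|^2\lessapprox M^{-2s}.
\]
Further, $E\|x\|^2=|c|^2$, $E\|x^\circ\|^2\le M^{-2s}$, and $\|z^11_S\|\le\tau/\sqrt M+\|z\|\lessapprox M^{-s}$. Hence $E\|z^1\|^2-|c|^2\lessapprox M^{-2s}$.

It remains to bound the fluctuation of
\[
 \|z^1\|^2=\sum_{K<M}\Rea\ip{x^K}{z^K+z^{2K}}+\|z^M\|^2 .
\]
The last term is $\lessapprox M^{-2s}$. To the sum we apply (F3), with the maximum norm over $\cF$. So we may compute the second argument of each inner product from an independent copy of the shocks, marked by a tilde. After expansion there are $O(\ell^2)$ terms of two kinds.

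The first kind is $\Rea\ip{x^K}{\tilde x^{K'}}$ with $K\le K'<K\Lambda$. It occurs only if $q<L$. By (\ref{pars}) its modulus is at most $(KK')^{-s}\|Z\|_\op/n$, where $Z=T_K'\operatorname{diag}(w_t^2)\widetilde T_{K'}$. Given $T_K$, unit vectors $u,v$ satisfy
\[
 E|Z'v|^2\le CqK'\|T_K\|_\op^2,\qquad
 E|Zu|^2\le\sum_{(j,i)}\sup_\lambda\Bigl|\sum_tw_t^2\epsilon_{t-j,i}e^{\ii t\lambda}\Bigr|^2,
\]
with the sum over the columns of $T_K$. Both bounds are $\lessapprox qK'n$, by (\ref{TK}), (F1) and $qK\le qM\le n$. Thus (F2) shows that the term is
\[
 \lessapprox(KK')^{-s}\sqrt{qK'/n}\le CK^{1/2-2s}\rho .
\]

The second kind is $\Rea\ip{x^K}{\tilde z^{K'}}$ with $K\Lambda\le K'\le M\Lambda$. Write $x^K=y^K+\check y^K$. For $y^K$ apply Lemma~\ref{L1}(d) conditionally. For $\check y^K$ use the Cauchy--Schwarz inequality with parts (b) and (c). The term is
\[
 \lessapprox K^{1/2-s}(K\Lambda)^{-s}\sqrt{L/n}+K^{1/2-s}\rho K^{-s}\le2K^{1/2-2s}\rho .
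\]
Since $K^{1/2-2s}\rho\le\rho+\rho^{4s}$ for $1\le K\le\rho^{-2}$, the assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2} for $V_2$]
Assume (\ref{exc}). Then $M^{-2s}\asymp r_n$, and $M\le n/\sqrt L\le\rho^{-2}$ because $s>1/4$. So Lemma~\ref{L1} applies. Put $K_0=n/\Lambda$, a power of two with $1\le K_0\le M$. We shall use
\begin{equation}\label{arith}
 \sqrt{M/n}\le M^{-s},\qquad (K_0n)^{-s}\asymp K_0^{1/2-2s}\rho\asymp(L/n^2)^s\le M^{-2s}.
\end{equation}
We must show $V_2(c*\epsilon)-|c|^2\lessapprox M^{-2s}$.

\emph{Step 1: the shocks.} Let $\eta=J\epsilon$. Then $\eta_l=(\phi_{l-1}-\phi_l)/(\ii\sqrt2)$, where $\phi_l=n^{-1/2}\sum_{t=1}^n\epsilon_te^{-2\pi\ii lt/n}$. The $\phi_l$, $0\le l\le n/2$, are independent with unit variance. They are circular complex normal except at the two ends. So the $\eta_l$ within a cell are independent, and they are circular except in two boundary cells. Each run is independent of all runs other than its neighbors.

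For $l$ in cell $i$ put $v_l=\eta_l/\max(W_i,1/2)$. Then $\|v\|_\infty\le\sqrt{2k}\le2\ell$. As a function of the shocks, $v$ is $C/\sqrt n$-Lipschitz for $\|\cdot\|$. Let $Z(\lambda)=\sum_{-n<t\le2n}\epsilon_te^{-\ii t\lambda}$. Let $\Omega_0$ be the event that
\begin{itemize}
\item $\sup|Z|\le\ell\sqrt n$, and $1/2\le W_i\le2$ for all $i$;
\item on every interval of $m$ runs, the average of $g(W_i)-Eg(W_i)$ is at most $\ell/\sqrt m$ in modulus.
\end{itemize}
By (F1) and the inequalities of Bernstein and Hoeffding, $P(\Omega_0^c)\le Ce^{-\ell^2/C}$. As $0\le V_2\le C\tau^2$, we may discard $\Omega_0^c$. Note that $\Omega_0$ does not depend on $c$, and that $\|\eta\|_\infty\le2\ell$ on it.

\emph{Step 2: the transfer function.} Let $H(\lambda)=\sum_{|j|<n}c_je^{-\ii j\lambda}$ and $x^-=x-x^{\ge n}$. Then $x_l^-=\int HZD_l$ and $\eta_l=\int ZD_l$. Put
\[
 f_l=E(\overline{\eta_l}\,x_l^-)=\int H|D_l|^2=\sum_{|j|<n}c_j\varpi_je^{-\ii j\lambda_l},\qquad \varpi_j=n^{-1}\sum_tw_tw_{t+j}.
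\]
Let $f^0_l$ be the average of $f$ over the cell of $l$, and let $\xi=x^--f^0\eta$. We identify vectors with step functions on $(0,\pi)$, with $l$ corresponding to the interval of length $2\pi/n$ centered at $\lambda_l$. Then $\|\cdot\|$ is the normalized $L_2$-norm.

By (T), $\int|H(\cdot+t)-H|^2\le C|t|^{2s}$. For any $\lambda,\mu$, one of the two is at distance at least $|\lambda-\mu|/2$ from $\lambda_l$. Hence (\ref{kernel}) gives $\avg_l\Pi_l(\lambda)\Pi_l(\mu)\le Cn(1+n|\lambda-\mu|)^{-2}$. As $2s<1$, it follows that
\[
 \avg_l\iint\Pi_l(\lambda)\Pi_l(\mu)|H(\lambda)-H(\mu)|^2\le Cn^{-2s}.
\]
Now $f_l$ and $f_l^0$ are averages of $H$ with densities at most $C\Pi_l$ and $Ck^2\Pi_l$. The uniform density on the $l$th interval is at most $C\Pi_l$. Jensen's inequality therefore gives
\[
 \|f-H\|\le Cn^{-s},\qquad \|f^0-H\|\lessapprox n^{-s},\qquad Q:=\avg_l\int\Pi_l|H-f_l^0|^2\lessapprox n^{-2s}.
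\]
Since $\xi_l=\int(H-f_l^0)ZD_l$, the Cauchy--Schwarz inequality yields, as in (\ref{var}),
\begin{equation}\label{xi}
 \|\xi\|^2\le CQ\sup|Z|^2/n,\qquad E|\ip y\xi|^2\le CQ\|y\|_\infty^2/n\quad\text{for nonrandom }y .
\end{equation}

By Parseval's identity, $\|f\|^2=\sum_{j=0}^{n-1}(c_j\varpi_j-c_{j-n}\varpi_{n-j})^2$. We have $0\le\varpi_j\le1$, and $(1-\varpi_j)+\varpi_{n-j}\le Cj/n$ for $0\le j\le n$. Moreover (T) gives $\sum_jc_j^2\min(1,|j|/n)\le Cn^{-2s}$. Bounding the mixed terms by the Cauchy--Schwarz inequality, separately for $j\le n/2$ and $j>n/2$, we find
\[
 \|f\|^2=|c|^2+O(n^{-2s}).
\]

For a power of two $K$, let $A_K$ denote averaging over $K$ equal subintervals of $(0,\pi)$. The modulus of continuity of $H$ gives $\|f-A_Kf\|\le CK^{-s}$ for $K\le M$. For $K<M$ put $\Delta_K=A_{2K}f-A_Kf$. A step function with $2K$ equal steps has maximum at most $\sqrt{2K}$ times its norm, so
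\begin{equation}\label{haar}
 \|\Delta_K\|\le CK^{-s},\qquad \|\Delta_K\|_\infty\le CK^{1/2-s},\qquad \|A_Kf\|_\infty\le CK^{1/2-s}.
\end{equation}
The last bound also holds for $K=M$. Let $b=A_Mf$, which is constant on bands. By orthogonality, $\|b\|^2=|c|^2+O(M^{-2s})$.

\emph{Step 3: linearization.} Write $x=h+z+x^\circ$ with
\[
 h=b\eta,\qquad z=(f^0-b)\eta+\xi+z^n .
\]
On $\Omega_0$ we have $\|h\|_\infty\le\tau/2$. By Step 2 and Lemma~\ref{L1}(b), $\|z\|\lessapprox M^{-s}$.

Equip each band and each cell with its own normalized $\ell_2$-norm. On a band, the map $\Gamma(y)=\avg_ig(\|y\|_i^2)$ is bounded and has bounded first and second derivatives, with bounds depending only on $g$. The contribution of the band to $V_2$ is a bounded multiple of $\|y\|_B^2\exp\Gamma(y/\|y\|_B)$, evaluated at $y=\chi(x)$. This function is homogeneous of degree two, and its Hessian is bounded on the unit sphere. So its gradient is Lipschitz everywhere, with a constant depending only on $g$.

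On $\Omega_0$, and on a band where $b\ne0$, the ratios $\|h\|_i^2/\|h\|_B^2$ lie in $[1/4,4]$. Near $h$ the contribution therefore equals $\exp\avg_i[\log\|y\|_i^2-Eg(W_i)]$. Where $b=0$, its value and gradient at $h$ vanish. Let $u$ be the step function whose value on $B$ is $\avg_{i\subset B}[g(W_i)-Eg(W_i)]$. Taylor's formula gives
\[
 V_2=\avg_l|b_l|^2e^{u_l}+2\Rea\ip{e^ubv}{z^\chi}+O(\|z^\chi\|^2).
\]
Since $\|e^ubv\|_\infty\le C\tau$, Lemma~\ref{L2} allows us to replace $z^\chi$ by $z$ at a cost $\lessapprox M^{-2s}$.

On $\Omega_0$ we have $\|A_Ku\|_\infty\lessapprox\sqrt{K/n}$ for $K\le M$. By (\ref{arith}) we may thus replace $e^u$ by $1+u$ in the first term, and by $1$ in the second. Next write
\[
 |b|^2=|A_1f|^2+\sum_{K<M}(|A_{2K}f|^2-|A_Kf|^2).
\]
The $K$th summand is constant on each of $2K$ equal intervals, and its $L_1$-norm is at most $CK^{-s}$. Hence $\avg_l|b_l|^2u_l\lessapprox M^{1/2-s}/\sqrt n\le M^{-2s}$. We arrive at
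\[
 V_2-|c|^2-2\Rea\ip{bv}z\lessapprox M^{-2s}\qquad\text{on }\Omega_0 .
\]

\emph{Step 4: the linear term.} On $\Omega_0$, the average of $\overline{v_l}\,\eta_l$ over each cell is exactly one. Since $b$ is the band average of $f^0$,
\[
 \ip{bv}{(f^0-b)\eta}=\ip b{f^0-b}=0 .
\]
This cancellation holds for all filters at once, and it is the purpose of the geometric mean.

To treat $\xi$, put $a=A_{K_0}f$. By (\ref{xi}) and (\ref{haar}), $\ip{(b-a)v}\xi\lessapprox(K_0n)^{-s}$. Let $F=\Rea\ip{av}\xi$, a function of $(\epsilon_t)_{-n<t\le2n}$. For two points $\epsilon,\epsilon^*$ of $\Omega_0$,
\[
 |F-F^*|\le\|a\|_\infty\|v-v^*\|\,\|\xi\|+|\ip{av^*}{\xi-\xi^*}|\le\sigma|\epsilon-\epsilon^*|,\qquad
 \sigma=\ell^CK_0^{1/2-s}n^{-1/2-s}.
\]
Here we used the second bound in (\ref{xi}) as a bound on the norm of a linear functional.

We next compute $EF$. In an interior cell, the $\eta_l$ are exchangeable, and their law is invariant under separate rotations of their phases. So the projection of $v_l$ onto the complex linear span of the shocks is $\kappa_0\eta_l$, with a real $\kappa_0$ not depending on $l$. Consequently $E(\overline{v_l}\,\xi_l)=\kappa_0(f_l-f^0_l)$, and this sums to zero over the cell. The two boundary cells contribute at most $C\|a\|_\infty(kE\|\xi\|^2/n)^{1/2}\lessapprox\sigma$ to $|EF|$.

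Extend $F|_{\Omega_0}$ to a $\sigma$-Lipschitz function with the same supremum. This changes the mean by at most $1/n$, because $P(\Omega_0^c)$ is smaller than any power of $n$. By (F1),
\[
 F1_{\Omega_0}\lessapprox\sigma\sqrt L+1/n\lessapprox(K_0n)^{-s}.
\]

Finally, $z^n$ involves only shocks outside $\{1,\dots,n\}$, so it is independent of $v$. Lemma~\ref{L1}(d) gives
\[
 \ip{av}{z^n}\lessapprox K_0^{1/2-s}n^{-s}\sqrt{L/n}\le C(K_0n)^{-s}.
\]
For $K_0\le K<M$ write $z^n=\sum_{n\le K'<K\Lambda}x^{K'}+z^{K\Lambda}$. Use the Cauchy--Schwarz inequality and Lemma~\ref{L1}(a) for the sum, and Lemma~\ref{L1}(d) for the last term. By (\ref{haar}),
\[
 \ip{\Delta_Kv}{z^n}\lessapprox K^{-s}\frac{(K\Lambda)^{1/2-s}}{\sqrt n}+K^{1/2-s}(K\Lambda)^{-s}\sqrt{\frac Ln}
 \le CK^{1/2-2s}\rho\le CK_0^{1/2-2s}\rho .
\]
Since $b=a+\sum_{K_0\le K<M}\Delta_K$, (\ref{arith}) completes the proof.
\end{proof}

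\begin{proof}[Proof of Theorem~\ref{T3}]
(i) Put $P=L^{1/(2s-1/2)}$, and choose $\gamma$ so that $L^2P^3\le n$. The lower bound is (\ref{LB2}) with $N=\lfloor L/p\rfloor$.

For the upper bound, polarize and expand the centered sample variance of $c*\epsilon$ into the centered sample covariances $S_{K,K'}$ of $c^K*\epsilon$ and $c^{K'}*\epsilon$, $K\le K'$. Put $\alpha=K^{1/2-s}K'^{-s}/\sqrt n$. The matrix of the quadratic form $S_{K,K'}$ has Frobenius norm at most $C\alpha$ and operator norm at most $C\alpha\min(1,\sqrt{K'/n})$. By (F4),
\[
 E\max_{\cF}|S_{K,K'}|\le C\alpha\bigl(\sqrt L+L\min(1,\sqrt{K'/n})\bigr).
\]
The pairs with $K'>P$ thus contribute at most $CLP^{1/2-2s}/\sqrt n\le C\rho$. With $\Lambda$ as in Lemma~\ref{L1}, those with $K\Lambda\le K'\le P$ contribute at most $C\rho\sum_KK^{1/2-2s}\le C\rho$.

The remaining pairs have $K'<K\Lambda$ and $K'\le P$, so that $q<L$. Here $|S_{K,K'}|\le(KK')^{-s}\|G\|_\op$, where $G$ has the blocks
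\[
 G_{jk}=n^{-1}\sum_{t=1}^n\epsilon_{t-j}\epsilon_{t-k}'-1_{j=k}\mathrm{Id},\qquad |j|<2K,\quad |k|<2K'.
\]
Replace $G_{jk}$ by $G_{0,k-j}$, defined by the same formula. This changes $O(q^2P^2)$ entries by $O(\sqrt P/n)$ in $L_2$. So it changes the expected norm by at most $C/\sqrt n$.

Cut the new matrix into $O(K'/K)$ block Toeplitz matrices with at most $4K$ block columns. The norm of each is at most $\sup_\lambda\|\sum_hG_{0,h}e^{\ii h\lambda}\|_\op$, with $h$ ranging over at most $8K$ consecutive integers. For fixed $\lambda$ and fixed unit vectors, this sum is a centered quadratic form with Frobenius norm at most $C\sqrt{K/n}$ and operator norm at most $CK/n$. A net of size $C^qK$ and (F4) bound the $L_2$-norm of the supremum by $C\sqrt{qK\log(2K)/n}$.

Adding the squared norms of the pieces gives $E\|G\|_\op\le C\sqrt{qK'\log(2K)/n}$. These pairs therefore contribute at most $C\rho\sum_KK^{1/2-2s}\sqrt{\log2K}\le C\rho$.

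(ii) We may assume $q\le L$. Put $N=\lfloor L/q\rfloor$ and $m=Nq\ge8$. Index coordinates by $a\in(\{\pm1\}^q)^N$. Both families below satisfy (A) for small $\kappa$.

First take $Y_t^{(1)}=\kappa\epsilon_{t,1}$ and $Y_t^{(a)}=\kappa N^{-s}m^{-1/2}\sum_{j=1}^Na_j'\epsilon_{t-j}$. Then $\Sigma_{1a}=0$, while
\[
 E\max_a\widehat\Sigma_{1a}=\frac{\kappa^2N^{-s}}{\sqrt m}\sum_{j,i}E\Bigl|\frac1n\sum_{t=1}^n\epsilon_{t,1}\epsilon_{t-j,i}\Bigr|\ge\rho/C .
\]
We used that the $L_1$- and $L_2$-norms of Gaussian quadratic forms are equivalent.

Next take $c_j^{(a)}=\kappa(nN)^{-s}(nm)^{-1/2}a_h$ for $(h-1)n<j\le hn$, $1\le h\le N$. Every coordinate has variance $\sigma^2=\kappa^2(nN)^{-2s}$. Its sample mean is $\sigma(nm)^{-1/2}\sum_{h,i}a_{h,i}G_{h,i}$, where the $G_{h,i}$ are centered Gaussian with variance at least $2n/3$. So the largest sample mean has expectation at least $\sigma\sqrt m/2$. Since $\widehat\Sigma_{aa}$ is at least the squared sample mean,
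\[
 E\max_a(\widehat\Sigma_{aa}-\Sigma_{aa})\ge\sigma^2(m/4-1)\ge n^{1-2s}\rho^2/C .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}]
The first assertion follows from
\[
 \|\widehat\Sigma-\Sigma\|_{\max}\le\sum_{j,k}a_ja_k\Bigl|n^{-1}\sum_{t=1}^n\epsilon_{t-j}\epsilon_{t-k}-1_{j=k}\Bigr|,
\]
because each average has variance at most $\mu_4/n$.

Now let $\sum_ja_j=\infty$. The zero estimator shows that $\cR_{n,d}(a)\le\sum_ja_j^2$. For the converse fix $M<K$, and put $c_j^{(1)}=a_j1_{j\le M}$. For $\nu\ge2$ let $c^{(\nu)}=\vartheta_\nu c^{(1)}+\zeta_\nu$, where $\vartheta_\nu$ is a random sign and $\zeta_\nu$ is independent and uniform on $\prod_{M<j\le K}[-a_j,a_j]$. Then (\ref{tests}) applies with $\Delta=\sum_{j\le M}a_j^2$.

Put $e_j=(\epsilon_{t-j})_{t\le n}$. Given the shocks, the vector $((\zeta_\nu*\epsilon)_t)_{t\le n}$ ranges over a convex set $\mathcal Z_K\subset\R^n$ with support function
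\[
 h_K(u)=\sum_{M<j\le K}a_j|u'e_j|.
\]
It has a positive density on the interior of this set. Hence $O>0$ whenever $(Y_t^{(1)})_{t\le n}$ lies in that interior.

The $e_j$ are $(n-1)$-dependent and $(a_j)$ is square summable, so the variance of $h_K(u)$ is bounded in $K$. Thus $h_K(u)/\sum_{M<j\le K}a_j\to E|u'e_0|$ in probability as $K\to\infty$. The convergence is uniform on the unit sphere, because the Lipschitz constants of these ratios have bounded means. The limit is continuous and positive there. So $\mathcal Z_K$ contains any fixed ball with probability tending to one, and $P(O>0)\to1$. In (\ref{tests}) let first $d$, then $K$, and finally $M$ tend to infinity.
\end{proof}

\end{document}
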